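# The Exact Worst-Case Length of the Iterative Proportional Fitting Procedure for a Given Number of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract** The even steps of the iterative proportional fitting procedure (IPF procedure) are known to converge for every input. We determine how far they can travel before they do. For matrices with $k\ge2$ rows, arbitrarily many columns, and column marginals of total sum one, the supremum of the total variation length of the even-step subsequence is exactly $2^{k-1}-1$. When the row marginals are all equal, it is exactly $(k-1)/2$. The upper bounds come from Lorenz curves and do not require the fitting problem to be solvable. The exponential lower bound comes from positive matrices with very many columns, in which almost all mass follows a Tower of Hanoi recursion. In these examples the oscillation of a single row sum accounts for almost the whole length.

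**Keywords** Iterative proportional fitting · Sinkhorn algorithm · Finite length · Lorenz curve · Sharp constant

**Mathematics Subject Classification** 68W40 · 62H17 · 15B51

## 1. Introduction

A nonnegative $k\times\ell$ matrix is to be adjusted to row marginals $r$ and column marginals $c$. The iterative proportional fitting procedure (IPF procedure), also called the Sinkhorn algorithm, rescales rows and columns in turn and so produces a sequence $(A(t))$. Building on Csiszár and Tusnády (1984), Gietl and Reffel (2013) showed that its even-step and odd-step subsequences always converge, even when the marginals cannot be met.

We ask how far this theorem can be strengthened uniformly in the input. Small entries can delay convergence for arbitrarily long, so we measure the distance travelled instead of the time needed. Let $L$ be the total variation length of $A(2),A(4),\dots$. For every $k\ge2$ we prove
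$$\sup \frac{L}{c_+}=2^{k-1}-1, \tag{1.1}$$
where the supremum extends over all inputs with $k$ rows and any number of columns. For equal row marginals the supremum drops to $(k-1)/2$. Thus convergence can be improved to a length bound that ignores both the entries and the number of columns. However, each additional row doubles the best possible bound.

The two accumulation points were described further by Aas (2014), Brossard and Leuridan (2018) and Baradat and Ventre (2024). Pukelsheim (2014) analyzed the monotone $L_1$-error, and Wang (2026a) obtained sharp rates with input-dependent constants. The work closest to our upper bounds is that of Brossard and Leuridan. They write the evolution of the row sums as a product of stochastic matrices, as we do, and prove that such products have finite variation. Their estimates depend on the diagonals and on the asymmetry of the factors. For equal row marginals, our Lyapunov function is essentially their dispersion. Ordered sums also serve as Lyapunov functions in Hendrickx and Tsitsiklis (2013), and Chazelle (2011) bounds the total motion of averaging systems whose nonzero weights are bounded below. Our examples use the low-temperature limit of the procedure, introduced by Wang (2026b) as the cold Sinkhorn dynamics. Doubling recursions for network flow algorithms go back to Zadeh (1973).

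Section 2 collects properties of Lorenz curves, and Section 3 specifies the IPF procedure. The upper bounds are proved in Section 4. Section 5 treats the low-temperature limit, and Section 6 constructs the doubling examples. Section 7 combines these results.

The index $i$ runs over rows and the index $j$ over columns. A subscript $+$ or a set as a subscript denotes summation, as in $c_+$ and $r_S$. We write $1_S$ for the indicator vector of a set $S$ of rows and $S^c$ for its complement. The total variation distance of two matrices is $\|A-B\|:=\frac12\sum_{i,j}|a_{ij}-b_{ij}|$.

## 2. Lorenz curves

Fix positive weights $r_1,\dots,r_k$. The *Lorenz curve* of $x\in\mathbb R^k_{\ge0}$ is defined for $0\le\rho\le r_+$ by
$$\Lambda(x,\rho):=\max\Big\{\sum_i r_i\theta_ix_i \;\Big|\; \theta\in[0,1]^k,\ \sum_i r_i\theta_i=\rho\Big\}. \tag{2.1}$$
It is sublinear in $x$. The maximum is attained by filling the rows in order of decreasing $x_i$. In particular, $\Lambda(1_S,\rho)=\min\{\rho,r_S\}$.

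Every $x\ge0$ can be written as $x=\sum_m b_m1_{S_m}$ with $b_m\ge0$ and nested sets $S_m$. One filling order serves all these vectors, so
$$\Lambda(x,\rho)=\sum_m b_m\Lambda(1_{S_m},\rho). \tag{2.2}$$
Testing with a constant $\theta$, and using $\theta\le1$, we also get
$$\frac{\rho}{r_+}\sum_i r_ix_i\le\Lambda(x,\rho)\le\sum_i r_ix_i. \tag{2.3}$$

## 3. IPF procedure

An *input* consists of a nonnegative matrix $A$ without zero rows or columns and of positive vectors $r$ and $c$. We do not assume $r_+=c_+$. Starting from $A(0):=A$, the procedure sets, for even $t$,
$$a_{ij}(t+1):=\frac{r_i}{a_{i+}(t)}\,a_{ij}(t),\qquad a_{ij}(t+2):=\frac{c_j}{a_{+j}(t+1)}\,a_{ij}(t+1). \tag{3.1}$$
The *length* of the even-step subsequence is
$$L:=\sum_{t=2,4,\dots}\|A(t+2)-A(t)\|. \tag{3.2}$$
Multiplying $r$ by a positive constant does not change the even steps.

Fix an even step $t$ at which $A(t)$ has column sums $c$, as is always the case for $t\ge2$. Put $d_{ij}:=a_{ij}(t+1)$, and define for $x\in\mathbb R^k$
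$$\bar x_j:=\sum_i\frac{d_{ij}}{d_{+j}}x_i,\qquad (Px)_i:=\sum_j\frac{d_{ij}}{r_i}\bar x_j,\qquad F(x):=\frac12\sum_{i,j}d_{ij}|x_i-\bar x_j|.$$
The matrix $P$ is stochastic and the function $F$ is sublinear. The vector $x(t):=(a_{i+}(t)/r_i)$ satisfies $a_{ij}(t)=d_{ij}x_i(t)$ and $a_{ij}(t+2)=d_{ij}\bar x_j(t)$. Hence
$$x(t+2)=Px(t)\qquad\text{and}\qquad\|A(t+2)-A(t)\|=F(x(t)). \tag{3.3}$$

The bilinear form
$$W(u,v):=\sum_j d_{+j}\bar u_j\bar v_j=\sum_i r_iu_i(Pv)_i$$
is symmetric, positive semidefinite, and nonnegative on nonnegative vectors. In its arguments, sets and single rows stand for their indicators. We have
$$W(u,1)=\sum_i r_iu_i\qquad\text{and}\qquad F(1_S)=W(S,S^c). \tag{3.4}$$

## 4. Upper bounds

We first compare $F$ with the decrease of the Lorenz curve for indicator vectors. Let $S$ be a nonempty proper set of rows, and put
$$\Delta(\rho):=\Lambda(1_S,\rho)-\Lambda(P1_S,\rho).$$
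If $\theta$ attains $\Lambda(P1_S,\rho)$, then $\Lambda(P1_S,\rho)=W(\theta,S)$, and (3.4) yields
$$\Delta(\rho)=W(\theta,S^c)\ \text{ for }\rho\le r_S,\qquad \Delta(\rho)=W(1-\theta,S)\ \text{ for }\rho\ge r_S. \tag{4.1}$$
Thus $\Delta\ge0$ and $\Delta(0)=\Delta(r_+)=0$.

**Lemma 4.1 (Three-sets inequality).**

(i) *We have $W(S,S^c)\le\sum_T\Delta(r_T)$, where $T$ runs over the nonempty proper sets of rows.*

(ii) *If all $r_i$ equal one, we have $W(S,S^c)\le\sum_{m=1}^{k-1}\Delta(m)$.*

*Proof.* Order the rows by decreasing values of $P1_S$.

(i) Let $i$ be the first row at which the cumulative weight is at least $r_S$. Let $U$ and $V$ be the sets of rows before and after $i$, and write $r_S=r_U+\vartheta r_i$. If $S=U\cup\{i\}$, then $\Delta(r_S)=W(S,S^c)$ and we are done. Otherwise $U$, $U\cup\{i\}$ and $S$ are three different sets. By (4.1),
$$\Delta(r_U)=W(U,S^c),\qquad \Delta(r_U+r_i)=W(V,S),$$
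$$\Delta(r_S)=W(U,S^c)+\vartheta W(i,S^c)=W(V,S)+(1-\vartheta)W(i,S). \tag{4.2}$$
We show that these three values add up to at least $W(S,S^c)$. The formulas are symmetric under exchanging $(S,U,\vartheta)$ with $(S^c,V,1-\vartheta)$, so we may assume $i\in S$. With $Q:=U\setminus S$ and $R:=V\cap S$ we have
$$\begin{aligned}
W(S,S^c)&=W(U\cap S,S^c)+W(R\cup\{i\},V\setminus S)+W(R,Q)+W(i,Q),\\
W(U,S^c)&\ge W(U\cap S,S^c)+W(Q,Q),\\
W(V,S)&\ge W(R\cup\{i\},V\setminus S)+W(R,R).
\end{aligned}$$
Since $W(Q,Q)+W(R,R)\ge W(R,Q)$, it remains to prove $\Delta(r_S)\ge w:=W(i,Q)$.

If $W(Q,Q)\ge(1-\vartheta)w$, this follows from the first expression in (4.2). Otherwise $w>0$, and the Cauchy–Schwarz inequality gives $w^2\le(1-\vartheta)w\,W(i,i)$. Then the second expression in (4.2) is at least $w$.

(ii) Let $m:=|S|$ and let $T$ consist of the first $m$ rows, so that $\Delta(m)=W(T,S^c)=W(T^c,S)$. Put $Q:=T\setminus S$, $R:=S\setminus T$ and $n:=|Q|=|R|$. We may assume $n\ge1$. Semidefiniteness gives
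$$\begin{aligned}2\big(W(S,S^c)-\Delta(m)\big)&=W(R,S^c)-W(Q,S^c)+W(Q,S)-W(R,S)\\&\le W(Q,S\cap T)+W(R,S^c\cap T^c).\end{aligned}$$
It suffices to show $W(Q,S\cap T)\le2\Delta(m-1)$. The same argument for the complements bounds the last term by $2\Delta(m+1)$.

Let $i$ be the last row of $T$, so that $\Delta(m-1)=W(T\setminus\{i\},S^c)$. For $i\notin S$ the claim is immediate. For $i\in S$ put
$$g:=W(Q,S^c)+W\big(Q,(S\cap T)\setminus\{i\}\big)\le\Delta(m-1).$$
By (3.4), $W(Q,R\cup\{i\})=n-g$, and hence $W(R\cup\{i\},R\cup\{i\})\le1+g$. The Cauchy–Schwarz inequality yields $(n-g)^2\le g(1+g)$, which forces $g\ge1/3$. Using it once more, with $W(i,i)\le1$, we get
$$W(Q,i)\le W(Q,i)^2+\tfrac14\le W(Q,Q)+g\le W(Q,S^c)+g.$$
Therefore $W(Q,S\cap T)\le2g$. $\square$

**Theorem 4.2 (Upper bounds).** *Every input with $k$ rows satisfies $L\le(2^{k-1}-1)c_+$. If the row marginals are equal, then $L\le(k-1)c_+/2$. If $A$ has column sums $c$, the term $t=0$ may be included in (3.2).*

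*Proof.* Put $\Psi(x):=\sum_T\Lambda(x,r_T)$, summing over the nonempty proper sets of rows. By Lemma 4.1 (i) and (3.4), the inequality
$$F(x)+\Psi(Px)\le\Psi(x)$$
holds for all indicator vectors, the constant ones being trivial. Its left-hand side is sublinear, so by (2.2) it holds for all $x\ge0$. Now (3.3) gives
$$\|A(t+2)-A(t)\|\le\Psi(x(t))-\Psi(x(t+2)).$$
By (2.3), and by pairing each $T$ with $T^c$, all values $\Psi(x(t))$ lie between $(2^{k-1}-1)c_+$ and $(2^k-2)c_+$. Summation over $t$ proves the first bound.

For the second, scale to $r_i=1$ and use Lemma 4.1 (ii) with $\Psi(x):=\sum_{m=1}^{k-1}\Lambda(x,m)$. Its values at the vectors $x(t)$ lie between $(k-1)c_+/2$ and $(k-1)c_+$. $\square$

## 5. Price paths

A *model* consists of marginals $r$ and $c$, *costs* $\alpha_{ij}\in\mathbb R\cup\{\infty\}$ and initial *prices* $p(0)\in\mathbb R^k$. Every column must have a finite cost. Every row must have a *private column*, whose cost is finite in that row only. We call $c_j$ the *mass* of column $j$.

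At prices $p$, the *outlay* of column $j$ is $\pi_j:=\min_i(\alpha_{ij}+p_i)$, and the minimizing rows are its *cheapest rows*. If there is just one, the column *sits* in it. Otherwise the column is *tied*.

A *price path* is a Lipschitz curve $p(\tau)$, $\tau\ge0$, with the given initial value, whose *loads* $s_i:=r_i\exp(p_i')$ satisfy
$$\sum_{j:\ \text{all cheapest rows in }I}c_j\ \le\ s_I\ \le\sum_{j:\ \text{some cheapest row in }I}c_j \tag{5.1}$$
for all sets $I$ of rows. Here and below, statements on loads and derivatives are meant almost everywhere.

Price paths describe the cold Sinkhorn dynamics of Wang (2026b). We need infinite costs and a stability statement, so we derive the required facts directly from Theorem 4.2.

**Lemma 5.1 (Realization).** *Every model has exactly one price path. The variations of its loads add up to at most $2^kc_+$, and $\max_i s_i/r_i$ is nonincreasing. Moreover, there are input matrices $A^\eta$, for a sequence $\eta\to0$, with the following property. Whenever no column is tied at time $\tau$, the IPF matrices $A^\eta(2\lfloor\tau/\eta\rfloor)$ converge to the matrix that places each mass $c_j$ in the row where column $j$ sits.*

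*Proof.* Let $A^\eta$ be given by the right-hand side below for $n=0$ and $p^\eta(0):=p(0)$. By induction,
$$a^\eta_{ij}(2n)=c_j\,\frac{\exp(-(\alpha_{ij}+p_i^\eta(n\eta))/\eta)}{\sum_{i'}\exp(-(\alpha_{i'j}+p_{i'}^\eta(n\eta))/\eta)}, \tag{5.2}$$
where $(p_i^\eta)':=\log(s_i^\eta/r_i)$ and $s_i^\eta(\tau):=a^\eta_{i+}(2\lfloor\tau/\eta\rfloor)$.

Each $s_i^\eta$ lies between the mass of a private column and $c_+$. By Theorem 4.2 and (3.3), the functions $s^\eta$ have both properties asserted for the loads. Helly's selection theorem yields a sequence $\eta\to0$ along which they converge pointwise. The limit inherits both properties, and $p^\eta$ converges locally uniformly. By (5.2), entries outside the cheapest rows vanish in the limit. This proves (5.1) and the last assertion.

For uniqueness, let $p$ and $\tilde p$ be price paths and put $f:=\max_i(p_i-\tilde p_i)$. At almost every time, $f'=p_i'-\tilde p_i'$ for all $i$ in the set $I$ of maximizers. A column with some cheapest row in $I$ under $p$ has all its cheapest rows in $I$ under $\tilde p$. Hence $s_I\le\tilde s_I$ and $f'\le0$. So $p\le\tilde p$, and symmetry gives equality. $\square$

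**Lemma 5.2 (Stability).** *Let a model be given. Consider a sequence of models that keep its rows, row marginals, initial prices and private columns, and possibly have one further row $z$. Assume the following.*

- *Each old column $j$ is replaced by columns of total mass $c_j$ whose costs in the old rows tend uniformly to $\alpha_{ij}$, infinite costs staying infinite.*
- *The total mass of all further columns tends to zero.*
- *The load of $z$ tends to zero at almost every time.*

*Then the prices of the old rows converge locally uniformly to the given price path.*

*Proof.* By Lemma 5.1 and Helly's theorem, every subsequence has a further subsequence along which the loads of the old rows converge pointwise and their prices converge locally uniformly. Strict inequalities between the limiting numbers $\alpha_{ij}+p_i$ eventually hold for the replacing columns. Hence the upper bound in (5.1) for $I$ and the lower bound for $I\cup\{z\}$ show that the limit is a price path of the given model. That path is unique. $\square$

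## 6. Towers

We now construct models in which almost all mass changes rows $2^{k-1}-1$ times. The recursion adds a row $z$ with a very small marginal. The mass starts in $z$, and every former move $X\to Y$ is replaced by $X\to z\to Y$. For two, three and four rows the itineraries are
$$2,1;\qquad 3,2,3,1;\qquad 4,3,4,2,4,3,4,1.$$
The following definition lists what is needed to continue the recursion.

**Definition 6.1 (Tower).** Let $k\ge2$, $N:=2^{k-1}-1$ and $G,E>0$. Consider a model with $k$ rows, $r_1=2$ and $c_+<2$, together with a nonempty set of *active* columns of common mass $\gamma$. It is a *$(G,E)$-tower* if the following conditions hold.

**(T0)** At time $0$ no column is tied, and every column with $\alpha_{kj}<\infty$ sits in row $k$. The costs $\alpha_{kj}$ of the active columns are finite and distinct.

Every active column $j$ has times $0=\tau_0<\tau_1<\dots<\tau_N$ and *levels* $(\lambda_n,\mu_n)$, $1\le n\le N$, with
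$$\lambda_n-\mu_n\ge G,\qquad \mu_n\ge\lambda_{n+1}\ \ (n<N),\qquad \mu_N\ge0. \tag{6.1}$$
At each time $\tau_n$ with $n\ge1$, called the $n$th *move* of $j$, we require:

**(T1)** Column $j$ is the only tied column. It has exactly two cheapest rows, a *source* $X$ and a *target* $Y$. Row $k$ is the source for odd $n$ and the target for even $n$.

**(T2)** The outlay of $j$ exceeds that of every other active column.

**(T3)** The difference $\pi_j-p_1$ is larger than at time $\tau_{n-1}$.

**(T4)** The masses $\sigma_X$ and $\sigma_Y$ sitting in $X$ and $Y$ satisfy, for all $m\in[0,\gamma]$,
$$\Big|\log\frac{\sigma_X+m}{r_X}-\lambda_n\Big|<E,\qquad\Big|\log\frac{\sigma_Y+m}{r_Y}-\mu_n\Big|<E.$$

Assume $G>2E$. By (T1), different moves occur at different times. We surround them by small disjoint compact *windows* in $(0,\infty)$ on which the strict inequalities in (T1) and (T2) persist. For a given move, define $q$ and $w$ by
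$$\alpha_{Xj}+p_X=q+w,\qquad \alpha_{Yj}+p_Y=q-w.$$
By (5.1) and (T4), $w'\ge G/2-E>0$ on the window. So $j$ sits in $X$ just before the move and in $Y$ just after it.

To *split* an active column $j$ means to replace it by $M$ *pieces* $(j,\nu)$, $1\le\nu\le M$, of mass $\gamma/M$. Their costs are $\alpha_{kj}+\nu/M^2$ in row $k$ and $\alpha_{ij}-\nu/M^2$ in the rows $i<k$. Since every move involves row $k$, cost plus price of piece $(j,\nu)$ equals
$$q+(w-w_\nu)\ \text{ in }X,\qquad q-(w-w_\nu)\ \text{ in }Y,\qquad\text{where } w_\nu:=(-1)^n\nu/M^2. \tag{6.2}$$

**Lemma 6.2 (Splitting).** *Let $G>2E$. For large $M$, splitting all active columns of a $(G,E)$-tower yields a $(G,E)$-tower whose active columns are the pieces.*

*Proof.* Condition (T0) is clear. By Lemma 5.2, on the window of a move of $j$ the pieces of $j$ use only $X$ and $Y$, and all other columns sit in their former rows. Hence $w'\ge G/2-E$ still holds. So $w$ passes each $w_\nu$ exactly once, at times tending uniformly to $\tau_n$. We take these times as moves and keep the levels.

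Then (T1) and (T4) hold. By (6.2), the outlay of piece $(j,\nu)$ is $q-|w-w_\nu|$, which gives (T2) among the pieces of $j$. The remaining inequalities in (T2) and (T3) persist by Lemma 5.2. $\square$

To double the moves, the pieces have to pass through the new row one at a time. For this, its price must keep pace with $q$. We arrange it by ballast columns of negligible mass, one of which is dropped into row $1$ between any two successive moves.

**Lemma 6.3 (Doubling).** *Let a $(G,E)$-tower with $k$ rows and $G\ge2E+6$ be given. Then there are $(G/2,E+1)$-towers with $k+1$ rows whose total mass and total active mass are arbitrarily close to those of the given tower.*

*Proof.* For the $n$th move of an active column $j$ put
$$\xi_n:=\sqrt{\frac{\sigma_X\sigma_Y}{r_Xr_Y}},\qquad\kappa_n:=\frac{\lambda_n+\mu_n}2.$$
Splitting leaves $r$ unchanged, and $\sqrt{ab}$ is uniformly continuous on bounded sets. By Lemma 6.2 we may therefore assume $\gamma$ to be so small that, for all moves,
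$$\sqrt{\frac{(\sigma_X+\gamma)(\sigma_Y+\gamma)}{r_Xr_Y}}<\xi_n+\frac14. \tag{6.3}$$
By (T4), $|\log\xi_n-\kappa_n|<E$. Hence (6.1) gives $\xi_1>\dots>\xi_N>e^3$.

*Step 1: The new model.* Let $M$ be large and put $h:=\gamma/M$. Add a row $z:=k+1$ with $r_z:=h$ and $p_z(0):=\min_{j\text{ active}}\pi_j(0)-1$. The columns are as follows.

- The inactive columns are kept and have cost $\infty$ in $z$.
- Each active column is split into $M$ pieces, which have cost $0$ in $z$.
- Row $z$ gets a private column of mass $\beta h$. Here $\beta\in(0,1)$ is fixed, and $\beta r_i$ is less than the mass of a private column of row $i$ for all $i\le k$.
- Each active column $j$ gets $N$ *ballast columns*. Their positive masses $b_1h,\dots,b_Nh$ are determined by
$$\beta+b_n+\dots+b_N=\xi_n-\tfrac12\qquad(1\le n\le N). \tag{6.4}$$

A ballast column has cost $-2/M$ in $z$ and the costs of $j$ in the old rows, with one exception. For $n<N$, the $n$th ballast column has cost $\zeta_n$ in row $1$. Using (T3), we choose $\zeta_n$ strictly between the old values of $\pi_j-p_1$ at $\tau_n$ and $\tau_{n+1}$. We also let it differ from the values of $\pi_j-p_1$ at all moves of all active columns. Note that $\zeta_n<\alpha_{1j}$.

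We call this ballast column *dropped* when $\pi_j-p_1>\zeta_n$. Row $1$ is then its only cheapest old row. When $\pi_j-p_1<\zeta_n$, its cheapest old rows are those of $j$. At the $n$th move of $j$, exactly its first $n-1$ ballast columns are dropped. We shrink the windows so that all these strict inequalities persist on them.

From now on $p$ is the price path of the new model. The quantities $\pi_j$, $q$ and $w$ are computed from it using the old rows and old costs. The letter $C$ denotes varying constants independent of $M$. The added mass is $O(h)$, so the total mass stays below $2$.

*Step 2: The new row is light.* We have
$$p_z\le\max_{j\text{ active}}\pi_j+2/M. \tag{6.5}$$
Indeed, this holds at time $0$. Wherever it fails, only the private column uses $z$. Then $p_z'=\log\beta<p_i'$ for all old rows $i$, so the excess decreases.

Fix $\tau_*>0$. The old prices are uniformly Lipschitz, so (6.5) gives $p_z(\tau_*)-p_z(0)\le C$. Hence $s_z/h\le C$ on a subset of $[0,\tau_*]$ of positive measure. The old ratios $s_i/r_i$ are bounded too. By the monotonicity in Lemma 5.1,
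$$s_z\le Ch\quad\text{on }[\tau_*,\infty). \tag{6.6}$$
In particular, at most $C$ pieces sit in $z$ at any time $\tau\ge\tau_*$. Since $\tau_*$ is arbitrary, Lemma 5.2 applies as $M\to\infty$.

*Step 3: The new price follows $q$.* Consider the window of the $n$th move of $j$, and write $\xi:=\xi_n$. By Lemma 5.2, (5.1) and (6.6), the load $s_X$ lies in $[\sigma_X-Ch,\ \sigma_X+\gamma+Ch]$, and likewise for $Y$. Thus (T4) and (6.3) give
$$2<w'<C,\qquad|\exp(q')-\xi|<\tfrac14. \tag{6.7}$$
Put $y:=q-p_z$, so that $y'=q'-\log(s_z/h)$. Let $\omega:=1/(2M^2)$ be half the spacing of the points $w_\nu$. We record which columns use row $z$.

- By (6.2), piece $(j,\nu)$ sits in $z$ if $y>|w-w_\nu|$. It does not have $z$ as a cheapest row if $y<|w-w_\nu|$.
- If $y\le\omega$, then $p_z\ge\pi_j-\omega$. By (T2) and the choice of the window, only the private column, the pieces of $j$ and the undropped ballast of $j$ can then have $z$ as a cheapest row.
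- If $y\ge0$ and $|w|\le1/M$, then $p_z-2/M<q-|w|=\pi_j$. So the undropped ballast of $j$ sits in $z$.

Together with (6.4) and (6.7), this yields
$$y'>0\qquad\text{where }y\le\omega\text{ and }y<\min_\nu|w-w_\nu|, \tag{6.8}$$
$$y'\le\log\frac{\xi+1/4}{\xi+1/2}<0\qquad\text{where }|w|\le1/M\text{ and }y>\min_\nu|w-w_\nu|. \tag{6.9}$$
At the left end of the window, $|w|$ is bounded away from zero, and (6.5) gives $y\ge|w|-2/M>0$. By (6.8), $y\ge0$ throughout the window.

Now consider the period in which $w$ lies between the extreme points $w_\nu$. At most $C$ pieces sit in $z$, so $y\le C\omega$. Moreover, (6.9) applies whenever $y>\omega$. Therefore $y\le\omega$ after a time of at most $C\omega$, and for the rest of the period. In that time $w$ passes only a bounded number of the $w_\nu$.

Hence there is an integer $K\ge2$, independent of $M$ and common to all windows, such that
$$0\le y\le\omega\quad\text{on the cell }\{|w-w_\nu|\le\omega\},\qquad K\le\nu\le M-K+1. \tag{6.10}$$
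The new active columns are the pieces with $K<\nu\le M-K$. In Step 5 we enlarge $K$, again independently of $M$. So the loss of active mass tends to zero.

*Step 4: Each old move becomes two moves.* On a cell as in (6.10), $s_z/h$ lies between $\xi-1/2$ and $\xi+3/2$. Thus $|y'|<1<w'$. Consequently,
$$\varphi:=y-|w-w_\nu|$$
increases strictly on the first half of the cell and decreases strictly on the second.

We have $\varphi>0$ at the center. Otherwise (6.8) would make $y$ increase strictly on the first half, so that $\varphi=y>0$ at the center after all. We have $\varphi<0$ at the right end. Otherwise (6.9) would make $y$ decrease strictly on the second half, so that $\varphi=y-\omega<0$ there. For an active piece, the left end is the right end of another such cell, so $\varphi<0$ there as well.

Hence $\varphi$ has exactly two zeros $\tau'<\tau''$ on the cell, and they tend to $\tau_n$ uniformly in $\nu$. We let $\tau'$ be move $2n$ of the piece, from $X$ to $z$, with levels $(\lambda_n,\kappa_n)$. We let $\tau''$ be move $2n+1$, from $z$ to $Y$, with levels $(\kappa_n,\mu_n)$.

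At both times, $y<\omega<|w-w_{\nu'}|$ for all $\nu'\ne\nu$. So the other pieces of $j$ sit in $X$ or $Y$, with outlay below the outlay $p_z$ of the moving piece. The undropped ballast of $j$ sits in $z$. By Step 3 and Lemma 5.2, none of the remaining columns is tied, and the pieces of the other columns have smaller outlay. This proves (T1) and (T2).

Condition (T4) for $X$ and $Y$ is inherited, since their masses leave the old ranges by $O(h)$ only. The mass sitting in $z$ is $(\xi-1/2)h$, and $|\log(\xi\pm1/2)-\kappa_n|<E+1$. This gives (T4) for $z$.

Condition (T3) holds at $\tau''$ because $p_z'>0>p_1'$ on $[\tau',\tau'']$. At $\tau'$ and $\tau''$ the outlay of the piece is $\pi_j+O(1/M)$. So for $n\ge2$, condition (T3) at $\tau'$ follows from the old (T3) and Lemma 5.2.

*Step 5: The first move.* Choose $\tau_*>0$ before all windows, and so small that the old price path has two properties on $[0,\tau_*]$. First, no old column is tied. Second, for every active $j$,
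$$\pi_j(0)-p_1(0)-1<\pi_j-p_1<\pi_j(\tau_1)-p_1(\tau_1). \tag{6.11}$$
By Lemma 5.2, both persist for large $M$, with margins independent of $M$.

On $[0,\tau_*]$, all pieces and ballast columns then have $k$ as their only cheapest old row. Such a column sits in $z$ if $p_z-p_k$ is below its *threshold*, and in $k$ if it is above. The threshold is $\alpha_{kj}+\nu/M^2$ for piece $(j,\nu)$ and $\alpha_{kj}+2/M$ for the ballast of $j$. By (T0), no piece shares its threshold with another column.

At time $0$ all these columns sit in $z$, whereas at time $\tau_*$ at most $C$ pieces do. If an active piece sits in $z$, so do at least $K$ pieces with larger thresholds. Taking $K\ge C$, every active piece $(j,\nu)$ is therefore tied between $z$ and $k$ at some time in $(0,\tau_*]$. We choose such a time as its first move. Then (T1) holds, and (6.11) gives (T3) for its first two moves.

Let $\sigma_z^\circ$ and $\sigma_k^\circ$ be the masses sitting in $z$ and $k$ at this time, and put
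$$\lambda_0:=\log(\sigma_z^\circ/h),\qquad\mu_0:=\max\{\lambda_1,\ \log(\sigma_k^\circ/r_k)\}.$$
We have $\lambda_0\ge\log K$, while $\mu_0$ is bounded independently of $M$ and $K$. For large $K$, the levels
$$(\lambda_0,\mu_0),\ (\lambda_1,\kappa_1),\ (\kappa_1,\mu_1),\ \dots,\ (\lambda_N,\kappa_N),\ (\kappa_N,\mu_N)$$
therefore satisfy (6.1) with $G/2$. Condition (T4) for $z$ holds because $\sigma^\circ_z\ge h$.

To check (T4) for $k$, consider a column $j'$ that sat in row $k$ at the first move of $j$ in the old tower. If it was inactive, it sits in $k$ now by (T0). If it was active, then $\alpha_{kj'}<\alpha_{kj}$ by (T2), so all its pieces sit in $k$ now. The old (T4) thus gives $\log(\sigma_k^\circ/r_k)>\lambda_1-E$. Hence $\log(\sigma_k^\circ/r_k)\in(\mu_0-E,\mu_0]$, and adding a mass of at most $h$ changes this logarithm by $o(1)$.

It remains to secure (T2) at the first move. At that time the pieces with smaller threshold have smaller outlay than the moving piece, and those with larger threshold have the same outlay. Subtract from all costs of each piece $\varepsilon$ times its threshold. This affects neither the cheapest rows, nor the price path, nor (T3). For small $\varepsilon>0$ it breaks the equalities in the required direction and preserves all strict inequalities in (T2). It also makes the costs of the pieces in row $z$ distinct, which completes (T0).

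Every active piece now has $2N+1=2^k-1$ moves. $\square$

## 7. Length of the IPF subsequences

We can now show that both bounds of Theorem 4.2 are best possible.

**Theorem 7.1 (Exact worst-case length).** *Let $k\ge2$, and let the number of columns be arbitrary.*

(i) *The supremum of $L/c_+$ over all inputs with $k$ rows is $2^{k-1}-1$. So is the supremum of*
$$\frac1{c_+}\sum_{t=2,4,\dots}|a_{k+}(t+2)-a_{k+}(t)|. \tag{7.1}$$

(ii) *The supremum of $L/c_+$ over all inputs with $k$ rows and equal row marginals is $(k-1)/2$.*

*These suprema do not change if $A$ is required to be positive and $r_+=c_+$.*

*Proof.* The quantity (7.1) is at most $L/c_+$, since $A(2),A(4),\dots$ have the same total sum. So Theorem 4.2 gives all upper bounds.

(i) Fix $0<\delta<1/3$, and put $E:=\log(3/\delta)$ and $G:=2^k(2E+2k+6)$. Take two rows with $r=(2,2e^{-G})$ and $p(0)=0$, each with a private column of mass $\delta$. Add one active column of mass $1$, with cost $1$ in row $1$ and cost $0$ in row $2$. Both loads lie in $[\delta,1+\delta]$, so $p_2'-p_1'\ge G-E$. The active column therefore moves from row $2$ to row $1$. With levels $(G,0)$, this is a $(G,E)$-tower.

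The choice of $G$ allows $k-2$ applications of Lemma 6.3. They yield a $(G',E')$-tower with $k$ rows and $G'>2E'$, with active mass above $1-\delta$ and total mass below $1+3\delta$.

The windows are disjoint, and no column is tied at their ends. Across each window, the mass sitting in row $k$ changes by $\gamma$. By Lemma 5.1, the lower limit of (7.1) for the inputs $A^\eta$ is at least
$$(2^{k-1}-1)\,\frac{1-\delta}{1+3\delta}.$$
Let $\delta$ tend to zero.

(ii) Put $r_i:=1$. Take private columns of masses $\delta_1>\dots>\delta_k>0$ and $M$ further columns of mass $1/M$. We prescribe a schedule for the latter. All start in row $1$. Let $n_i$ be their current number in row $i$. At times $1,2,\dots$, transfer one column from some row $i$ with $n_i\ge n_{i+1}+2$ to row $i+1$, as long as this is possible.

The numbers $n_i$ remain nonincreasing in $i$, and in the end $|n_i-M/k|\le k$. The number of transfers is the final value of $\sum_i(i-1)n_i$, which is $M(k-1)/2+O(k^3)$.

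Define $p(0):=0$ and $p_i':=\log(\delta_i+n_i/M)$. Then every difference $p_i-p_{i+1}$ increases strictly. For a scheduled column $j$ put $\alpha_{1j}:=0$. If it is transferred from $i$ to $i+1$ at time $\tau$, put
$$\alpha_{i+1,j}:=\alpha_{ij}+p_i(\tau)-p_{i+1}(\tau).$$
Rows that it never visits get cost $\infty$. It prefers $i$ to $i+1$ before this transfer, and $i+1$ to $i$ afterwards. Hence, between transfers, every column sits in its scheduled row, and $p$ is the price path of this model.

By Lemma 5.1, each transfer contributes at least $1/M$ to the lower limit of the lengths. Let $M\to\infty$ and $\delta_1\to0$.

Finally, every partial sum of (3.2) or (7.1) is continuous in $A$. So the zero entries may be made positive at an arbitrarily small loss. Rescaling $r$ gives $r_+=c_+$. $\square$

**Remark 7.2.** Applying Theorem 4.2 to the transpose of $A(1)$ bounds the length of the odd-step subsequence by $(2^{\ell-1}-1)r_+$. A sequence of finite length converges. Hence Sections 2 to 4 also recover the theorem of Gietl and Reffel (2013) that the IPF sequence has at most two accumulation points, without using I-divergence.

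**Remark 7.3.** For positive $A$ and $r_+=c_+$ the whole IPF sequence converges. So the exponential length is not caused by incompatible marginals. It does require row marginals with many different subset sums. In the proof of Lemma 4.1 (i), each value $r_T$ is used at most twice. Summing $\Lambda$ over the distinct values $r_T$ of nonempty proper sets therefore gives $L\le mc_+$, where $m$ is the number of these values.

## 8. Outlook

The number of columns in our examples is not estimated. Theorem 7.1 therefore gives only an upper bound when the number of columns is prescribed as well.

The row sum in (7.1) achieves its variation through very many small oscillations. One may instead add up the $a$th powers of its increments along arbitrary increasing sequences of even steps, with $c_+=1$. Theorem 7.1 shows that for $a=1$ there is no bound independent of $k$. We have not determined the exponents $a$ for which such a bound exists.
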